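# Random Maxout Features Collide Until There Are 2d of Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random maxout feature is the largest of $q$ Gaussian projections of an input in $\mathbb R^d$. We determine, to the last unit, how many such features a typical draw needs in order to distinguish all inputs. Well chosen weights need only $d$ features, and a dimension count shows that $2d$ random features suffice. We prove that $2d-1$ random features fail with probability tending to one, and in fact leave exponentially many colliding pairs. This holds for every pool size from $q=2$ to $q=e^d$. On the unit sphere, and for local injectivity, the threshold is $2d-1$. The proof plants a fold in the feature map and shows that the original Gaussian weights are contiguous to the planted ones.

## 1 Introduction

A random feature map is drawn before any data are seen, and the learner has access only to its output. Two inputs with the same features can never be separated afterwards, by a linear model or by any other.

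**Maxout Features as an Embedding.** Mroueh, Rennie and Goel [1] built a feature map $\Phi:\mathbb R^d\to\mathbb R^m$ from maxout units [2] with Gaussian weights. They proposed it as a locally linear embedding, whose locality is tuned by the pool size $q$. We ask when $\Phi$ is an embedding in the literal sense, and whether the answer depends on $q$.

**Counting Dimensions.** For $q=1$ the map is linear and the answer is $m\ge d$. For $q\ge2$, the condition $\Phi(x)=\Phi(z)$ consists of $m$ piecewise linear homogeneous equations in $2d$ unknowns. A standard count, going back to work on phase retrieval and pooling [3, 4], excludes solutions with $x\ne z$ once $m\ge 2d$. Below that value the count decides nothing. Each linear piece of the system has solutions, but they need not lie in the region where that piece is active, and there is an open set of injective maps already at $m=d$.

**Contributions.** We show that typical weights gain nothing over the dimension count: as $d\to\infty$, the probability of injectivity jumps from $o(1)$ to $1$ when a single feature is added. The new part is the failure with probability tending to one. It rests on a correlation inequality for maxout units that is uniform in $q$, and on an argument that upgrades a bounded second moment to contiguity.

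Section 2 states the thresholds, Section 3 describes the planted model, and Section 4 discusses earlier work. The proofs are in the appendices.

## 2 Injectivity of Random Maxout Features

**Definition 1 (Random Maxout Features [1]).** Let $w^\ell_j\sim\mathcal N(0,I_d)$ be independent, for $\ell\le m$ and $j\le q$. Set
$$h_\ell(x)=\max_{j\le q}\langle w_j^\ell,x\rangle,\qquad \Phi(x)=m^{-1/2}(h_1(x),\dots,h_m(x)).$$
A *collision* is a pair $x\neq z$ with $\Phi(x)=\Phi(z)$.

We write $W$ for the $mq\times d$ matrix of weights and $W^\ell$ for the block of unit $\ell$. Nonzero points are *separated* if their pairwise angles are at least $\pi/4$. Collisions are separated if their midpoints are. "With high probability" means with probability tending to one as $d\to\infty$.

**Theorem 1 (Exact Thresholds).** *There is an absolute constant $c>0$ such that the following holds for every $q=q(d)$ with $2\le q\le e^d$.*

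1. *If $m\ge2d$, then $\Phi$ is almost surely injective on $\mathbb R^d$. If $m\le 2d-1$, then with high probability it has at least $e^{cd}$ separated collisions.*
2. *If $m\ge 2d-1$, then $\Phi$ is almost surely injective on $\mathbb S^{d-1}$. If $m\le2d-2$, then with high probability it has at least $e^{cd}$ separated collisions on $\mathbb S^{d-1}$.*
3. *If $m\ge2d-1$, then $\Phi$ is almost surely locally injective on $\mathbb R^d\setminus\{0\}$. If $m\le 2d-2$, then with high probability local injectivity fails at $e^{cd}$ or more separated points.*

*Proof.* See Appendix C. ∎

### 2.1 Discussion of the Threshold

The collisions come from folds. Move through a point $v$ in a direction $u$. Call a unit *flat* if its winning projection at $v$ has slope zero along $u$. Call it *kinked* if two projections tie for the maximum at $v$ and have slopes of opposite signs. If every unit is flat or kinked, all the features are minimized along the line at the same point $v$, and we call $(u,v)$ a *fold*.

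A flat unit imposes one equation on $u$, and a kinked unit imposes one on $v$. So there is room for $d-1$ units of each kind. For $q=2$ there are about $4^d$ ways to assign the kinds, and the sign conditions cost about $2^{-d}$. This suggests about $2^d$ folds on average. The work is to show that folds exist for nearly all weights.

**Remark 1 (No Deterministic Obstruction).** If $w_j^\ell$ is close to the basis vector $e_\ell$ for all $j$ and all $\ell\le d$, then $(h_1,\dots,h_d)$ is the identity plus a contraction. Hence $\Phi$ is injective with positive probability for every $m\ge d$, and "with high probability" in Theorem 1 cannot be replaced by "almost surely".

## 3 Planting a Fold

Write $\gamma$ for standard Gaussian measure in any dimension, and $\varphi,N$ for the standard normal density and distribution function. The symbol $\|\cdot\|$ denotes the operator norm.

Given orthonormal vectors $u,v$, a unit has slopes $a=W^\ell u$ and values $g=W^\ell v$. Let $\Sigma\subset\mathbb R^q$ be the cone on which the largest coordinate is attained at least twice. Let $\mu$ be Gaussian-weighted surface measure on $\Sigma$, normalized to mass one. Under $\mu$:

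- the tied pair is uniform;
- its level $M$ has density proportional to $\varphi^2N^{q-2}$;
- the other coordinates are independent Gaussians conditioned to lie below $M$.

**Definition 2 (Flat and Kinked Laws).** We define two laws for $X=(a,g)\in\mathbb R^{q\times2}$.

- Under $\nu_0$, draw $X\sim\gamma$ and replace $a_J$ by $0$, where $J=\arg\max_j g_j$.
- Under $\nu_1$, draw $g\sim\mu$, with tied pair $\{I,J\}$, and draw $a\sim\gamma$ conditioned on $a_Ia_J<0$.

For a $2\times2$ matrix $R$ with $\|R\|<1$, consider standard Gaussian matrices $X,X'$ whose row pairs $(X_j,X_j')$ are independent and jointly Gaussian with cross-covariance $R$. Let $k_R$ be their joint density relative to $\gamma\otimes\gamma$, and put
$$\psi_{ii'}(R)=\iint k_R\,d\nu_i\,d\nu_{i'},\qquad D(R)=\det(I-RR^\top)^{-1/4}.$$
The functions $\psi_{ii'}$ measure the correlation between two folds whose frames have overlap $R$. The function $D$ measures how unlikely that overlap is.

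**Theorem 2 (Correlation of Two Folds).** *There is an absolute constant $c_0>0$ such that, for every $q\ge2$ and every positive semidefinite $R$ with $\|R\|<1$,*
$$\Psi(R):=\tfrac12\left(\sqrt{\psi_{00}(R)\psi_{11}(R)}+\psi_{01}(R)\right)\le(1-c_0\|R\|^2)\,D(R).\tag{1}$$

*Proof.* See Appendix A. ∎

**Definition 3 (Planted Model).** Let $n_0=d-1$, $n_1\in\{d-1,d\}$ and $m=n_0+n_1$. Choose a uniform orthonormal frame $U=(u,v)$. Choose uniformly $n_0$ units to have type $0$, and give the others type $1$. Independently for each unit, draw $W^{*\ell}U$ from the law of its type. The components of the rows of $W^*$ orthogonal to $u,v$ are standard Gaussian. We call the frame, the types and $W^*$ a *configuration*. The observed weights are
$$W=\sqrt{1-\eta^2}\,W^*+\eta G,\qquad \eta=d^{-100},$$
where $G\sim\gamma$ is independent of the configuration.

**Theorem 3 (Contiguity).** *Suppose that $q\ge2$ is constant or tends to infinity with $d$. There are laws $\tilde\nu_0,\tilde\nu_1$, with densities in $[1/2,2]$ relative to $\nu_0,\nu_1$, whose planted model has the following properties.*

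1. *Every property of $W$ that holds with high probability in the planted model also holds with high probability under $\gamma$.*
2. *Let $U,U'$ be the frames of two configurations drawn independently from the conditional law given $W$. In the planted model, for absolute constants $C,c_2>0$, all large $d$ and all $\delta>0$,*
$$\mathbb P(\|U^\top U'\|>\delta)\le d^Ce^{-c_2d\delta^2}.$$

The proof is in Appendix B. For fixed $q$, the second moment of the planted density $Z$ tends to a constant larger than one, which by itself gives only a probability bounded away from zero. We therefore reweight the two laws without changing their supports. The new density is close in $L^2$ to a version of $Z$ smoothed by a *constant* amount of noise, and reverse hypercontractivity shows that such a density cannot neglect a set of constant measure.

## 4 Related Work

**Pooling and Phase Retrieval.** Bruna, Szlam and LeCun [3] proved that $4d$ random $\ell_1$ or $\ell_\infty$ pools are almost surely injective up to sign. The sufficiency of $2d+1$ random maxout units also goes back to that work. The almost sure statements in Theorem 1 are routine counts of the same kind. In real phase retrieval the threshold is $2d-1$, and every smaller system fails [4], in contrast with Remark 1. Closest in spirit to our result is Vinzant's conjecture on the failure of $4d-5$ random complex phaseless measurements, resolved by Li [5], where the equations are quadratic.

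**Random ReLU Layers.** Injectivity of a Gaussian ReLU layer was studied in [6, 7]. Xie [8] proved that there is a sharp threshold for the ratio $m/d$, numerically near $6.698$. There the obstruction is an input with too few active neurons. A maxout unit is never inactive, and for $m\ge d$ every linear piece of $\Phi$ is almost surely injective, so the obstruction here is different.

**Second Moments and Planting.** Subag [9] used second moments to count zeros of random Gaussian polynomial systems. Transferring properties from a planted model is standard for random constraint satisfaction [10]. The usual way to handle a second moment ratio larger than one is small subgraph conditioning [11]. Our reweighting takes its place, using Borell's inequality [12, 13].

**The Maxout Kernel.** We do not use the kernel formula of [1, Theorem 1]. That formula needs correction for $q\ge2$: it vanishes at orthogonal inputs, where the two maxima are independent and have positive mean.

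Our argument gives no rate at which the probability of injectivity tends to zero, and no efficient way to find a collision. We leave both questions open.

## Appendix A: Proof of Theorem 2

We start with a property of $\Sigma$. It is an instance of the Gaussian monotonicity formula for stationary cones (compare [14]).

**Lemma 1.** *Let $0\le s<1$, and let $k_s$ be the density, relative to $\gamma\otimes\gamma$, of two $s$-correlated standard Gaussian vectors in $\mathbb R^q$. Then $\iint k_s\,d\mu\,d\mu\le(1-s^2)^{-1/2}$.*

*Proof.* Let $dS$ be surface measure on $\Sigma$, with unit normal $n$, and put $F(b)=\int e^{-|g-b|^2/2}dS(g)$. The distributional Hessian of $f(g)=\max_jg_j$ is $\sqrt2\,nn^\top dS$. Hence
$$(I-nn^\top)\,dS=\big((\operatorname{tr}\nabla^2f) I-\nabla^2f\big)/\sqrt2$$
is divergence free. Test it against $b\,e^{-|g-b|^2/2}$ and use $\langle n,g\rangle=0$. This gives
$$\langle b,\nabla F(b)\rangle=-\int\langle b,n\rangle^2e^{-|g-b|^2/2}dS\le0,$$
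so $F(b)\le F(0)$. Since $\Sigma$ is a cone, scaling gives
$$\int k_s(g,g')\,d\mu(g)=(1-s^2)^{-1/2}\,F\big(sg'/\sqrt{1-s^2}\big)/F(0).\qquad∎$$

**Coordinates.** Write $R=\begin{pmatrix}r&t\\t&s\end{pmatrix}$. Both laws are invariant under $a\mapsto-a$, so we may assume $t\ge0$. For one jointly Gaussian pair of rows $(a,g),(a',g')$, put
$$y=\frac{g'-sg}{\sqrt{1-s^2}},\qquad y'=\frac{g-sg'}{\sqrt{1-s^2}},\qquad\tau=\frac t{\sqrt{1-s^2}},\qquad\beta=\frac\tau{\sqrt{1-\tau^2}}.$$
Gaussian regression gives
$$a=\frac{\beta y+\xi}{\sqrt{1+\beta^2}},\qquad a'=\frac{\beta y'+\xi'}{\sqrt{1+\beta^2}}.$$
Here $\xi,\xi'$ are standard normal and independent of $(g,g')$. Their correlation is $(r+s\tau^2)/(1-\tau^2)$, which we write as $\sin\theta$ with $0\le\theta<\pi/2$. In this appendix, $c$ denotes $\cos\theta$.

Using $t^2\le rs$ and computing the determinant of the joint covariance, we obtain
$$\beta^2\le s\sin\theta,\qquad\|R\|\le\theta+s,\qquad D(R)=\frac{\sqrt{1+\beta^2}}{(1-s^2)^{1/4}\sqrt c}.\tag{2}$$

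**Lemma 2.** *We have*
$$\psi_{00}\le\frac{\sqrt{1+\beta^2}}c,\qquad\psi_{11}\le\frac A{\sqrt{1-s^2}},\qquad\psi_{01}\le\sqrt{1+\beta^2}\,(1+B),$$
*where*
$$A=1+\max\Big\{\frac{4\theta^2}{\pi^2},\frac{2\beta^2}\pi\Big\},\qquad B=\min\Big\{\frac{\sqrt2\,\beta}\pi,\ \frac{\beta^2}{\pi^2}\Big(\frac1c+\tan^2\theta\Big)\Big\}.$$

*Proof.* Let $\sigma_j,\sigma_j'$ be the signs of $a_j,a'_j$. Given the values, integration against $\nu_0$ amounts to taking $\sqrt{2\pi}$ times the density of $a_J$ at zero, and conditioning on $a_J=0$. Integration against $\nu_1$ inserts the factor $1-\sigma_I\sigma_J$.

Put $e(x)=2N(x)-1$. This function is odd, increasing and $\sqrt{2/\pi}$-Lipschitz. For a standard normal $Y$, put $b(y)=-\mathbb E[e(\beta Y)\mid Y<y]$. Then
$$0\le N(y)b(y)=\int_{|y|}^\infty e(\beta x)\varphi(x)\,dx\le\sqrt{2/\pi}\,\beta\varphi(y).\tag{3}$$

**Two flat units.** Given $X'$ and $g$, the slope $a_J$ is Gaussian with variance $c^2/(1+\beta^2)$. Bounding its density gives the first claim.

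**Two kinked units.** Normalize $k_s\,d\mu\,d\mu$ to a probability, and condition on the two tied pairs and their levels $M,M'$. The rows are then independent. By Lemma 1, it suffices to bound the conditional mean $T$ of $(1-\sigma_I\sigma_J)(1-\sigma'_{I'}\sigma'_{J'})$ by $A$.

Evaluate $y,y'$ at $(g,g')=(M,M')$, and abbreviate
$$b=b(y),\qquad b'=b(y'),\qquad \epsilon=e(\beta y),\qquad\epsilon'=e(\beta y').$$
A row in the first pair only has $\mathbb E\sigma=-b$. A row in the second pair only has $\mathbb E\sigma'=-b'$. A row in both has $\mathbb E\sigma=\epsilon$ and $\mathbb E\sigma'=\epsilon'$, and for such a row we write $k=\mathbb E\sigma\sigma'$.

*Disjoint pairs.* Here $T=(1-b^2)(1-b'^2)\le1$.

*Equal pairs.* Here $T=1-\epsilon^2-\epsilon'^2+k^2$. The derivative of a bivariate normal distribution function with respect to the correlation is the bivariate density [15]. Integrating the bound on that density gives $|k-\epsilon\epsilon'|\le\omega:=2\theta/\pi$. Since $|k|+\omega\le2$, we get $k^2-\omega^2\le2|\epsilon\epsilon'|$, and so $T\le1+\omega^2$.

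*One common row.* Here
$$T=1+b\epsilon+b'\epsilon'+kbb'\le1+\tfrac12(b^2+2b\epsilon)+\tfrac12(b'^2+2b'\epsilon').$$
It suffices to show $b^2+2b\epsilon\le2\beta^2/\pi$. For $y\le0$, this follows from
$$0\le b+\epsilon\le\sqrt{2/\pi}\,\beta\,\mathbb E[y-Y\mid Y<y]\le\sqrt{2/\pi}\,\beta.$$
For $y\ge0$, (3) gives $b^2+2b\epsilon\le(2\beta^2/\pi)(\lambda^2+2y\lambda)$, where $\lambda=\varphi(y)/N(y)$. The inequality $\lambda^2+2y\lambda\le1$ is equivalent to
$$N(y)-\big(y+\sqrt{1+y^2}\big)\varphi(y)\ge0.$$
The left side is positive at $0$ and has nonnegative derivative on $[0,\infty)$. This proves the second claim.

**One unit of each kind.** Now $k_s\,d\gamma(g)\,d\mu(g')$ is a probability, under which the $y_j'$ are independent standard normals, independent of $g'$. Condition on the winner $J$ of $g$, the tied pair $\{I',J'\}$ of $g'$, and both levels. The condition $a_J=0$ fixes $\xi_J=\zeta:=-\beta y_J$ and contributes the factor $\sqrt{1+\beta^2}\,e^{-\zeta^2/2}$.

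If $J\notin\{I',J'\}$, the two tied rows are independent and identically distributed, so the sign factor has mean at most $1$.

If $J\in\{I',J'\}$, put $x=y'_J=\max(y'_{I'},y'_{J'})$. The contribution, divided by $\sqrt{1+\beta^2}$, is
$$e^{-\zeta^2/2}\Big[1+b(x)\,e\Big(\frac{\beta x+\zeta\sin\theta}c\Big)\Big]\le1+\min\Big\{b(x),\ \sqrt{\frac2\pi}\,\frac{\beta x_+b(x)}c+\frac{b(x)^2\tan^2\theta}\pi\Big\}.$$
For the second bound we used $e^{-\zeta^2/2}(1+p_1+p_2|\zeta|)\le1+p_1+p_2^2/2$, valid for $p_1,p_2\ge0$.

The minimum is nonnegative, and $\max(y'_{I'},y'_{J'})$ has density $2\varphi N$. We may therefore drop the restriction on $J$ and integrate the minimum against $2\varphi N$. By (3), its three terms have integrals at most
$$\frac{\sqrt2\,\beta}\pi,\qquad\frac{\beta^2}{\pi^2c},\qquad\frac{2\beta^2\tan^2\theta}{\pi^2}\int\frac{2\varphi^3}N.$$
Finally, symmetry and Pólya's inequality $4N(x)(1-N(x))\ge e^{-2x^2/\pi}$ [16] give
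$$\int\frac{2\varphi^3}N=\int\frac{\varphi^3}{N(1-N)}\le\frac2{\pi\sqrt{3-4/\pi}}<\frac12.\qquad∎$$

*Proof of Theorem 2.* Put $x=\beta^2\in[0,1]$. By (2) and Lemma 2,
$$2\Psi/D\le F:=(1+x)^{-1/4}\sqrt A+\sqrt c\,(1-s^2/4+B).$$
By (2) again, it suffices to bound $2-F$ below by a constant multiple of $\theta^2+s^2$.

We use $\sqrt c\le1-\theta^2/4$ and $B\le0.451\sqrt x$. Put $L=c^{-1/4}\theta/\sin\theta$, so that $c^{-1/4}s\theta\ge Lx$. Monotonicity in $\theta$ gives the following bounds.

| Range | $B\le$ | $L\ge$ | $\sqrt{(1+4\theta^2/\pi^2)/c}\ \ge$ |
|---|---|---|---|
| $0.6\le c\le1$ | $0.35x$ | $1$ | $1$ |
| $0.5\le c\le0.6$ | $0.507x$ | $1.31$ | $1.49$ |

**Case $A=1+4\theta^2/\pi^2$.** Put $f(\theta)=2-\sqrt c-\sqrt A$, so that $f(\theta)\ge(1/4-2/\pi^2)\theta^2\ge0.047\theta^2$. Then $2-F=\sqrt c\,(S-B)$, where
$$S=f(\theta)/\sqrt c+s^2/4+\sqrt{A/c}\,\big(1-(1+x)^{-1/4}\big).$$
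Since $\sqrt c\,S\ge0.047\theta^2+\sqrt c\,s^2/4$, it suffices to show $B\le0.99S$.

Suppose $c\ge1/2$. Concavity gives $1-(1+x)^{-1/4}\ge0.159x$. The arithmetic–geometric mean inequality, applied to the first two terms of $S$, then gives
$$S\ge\big(0.216L+0.159\sqrt{A/c}\big)x.$$
In the two rows of the table this is at least $0.375x$ and $0.519x$, which suffices.

Suppose $c\le1/2$. On this range $f$ is increasing, because $f'\ge\sin\theta/(2\sqrt c)-\sqrt2/\pi>0$. Evaluating at $\theta=\pi/3$ and using $s\ge x$ gives
$$S\ge0.128+\frac{x^2}4+1.69\Big(\frac x4-\frac{5x^2}{32}\Big)\ge0.128+0.408x\ge0.457\sqrt x,$$
which again suffices.

**Case $A=1+2x/\pi$.** On $[0,1]$ we have $A^2\le(1+x)(1+0.36x)$, and hence $(1+x)^{-1/4}\sqrt A\le1+0.09x$.

Suppose $c\ge1/2$. Then
$$2-F\ge\sqrt c\,\big(S'-B-0.09x/\sqrt c\big),\qquad S'=\frac{\theta^2}{4\sqrt c}+\frac{s^2}4\ge\frac{Lx}2.$$
In the two rows of the table, $B+0.09x/\sqrt c$ is at most $0.47x$ and $0.64x$, while $S'$ is at least $0.5x$ and $0.655x$. Thus $2-F\ge0.01\sqrt c\,S'$.

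Suppose $c\le1/2$. Since $0.451\sqrt x-x^2/4\le0.26$, we get $F\le1.09+1.26/\sqrt2<1.99$. ∎

## Appendix B: Proof of Theorem 3

**Moments.** Both $\nu_0$ and $\nu_1$ are centered, with $a$ uncorrelated with $g$. For the slopes this follows from the symmetry $a\mapsto-a$. For $g\sim\mu$, the coordinates are exchangeable. The component of $g$ along $(1,\dots,1)$ is an independent standard Gaussian, because $\Sigma$ is invariant under translation in that direction.

Let $\Pi$ project onto $(1,\dots,1)^\perp$. Under $\mu$, the vector $\Pi g$ has Gaussian weight on a cone of dimension $q-2$, so $\mathbb E|\Pi g|^2=q-2$. Therefore the covariance of $(\nu_0+\nu_1)/2$ is $I+\Delta$, with $\Delta=\Delta_a\oplus\Delta_g$ and
$$(\Delta_a)_{jj}=-\frac1{2q},\qquad(\Delta_a)_{ij}=-\frac2{\pi q(q-1)}\quad(i\ne j),\qquad\Delta_g=-\frac\Pi{2(q-1)}.$$
Both blocks have squared Frobenius norm at most $2/(3q)$. Writing $\mathcal R=R\otimes I_q$, we get
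$$Q(R):=\operatorname{tr}(\Delta\mathcal R\Delta\mathcal R^\top),\qquad|Q(R)|\le\frac2{3q}\|R\|_F^2\le\frac13\|R\|_F^2.\tag{4}$$

Call a pair of centered laws *admissible with parameter* $z\in[1/2,1]$ if:

- its densities relative to $\nu_0,\nu_1$ lie in $[1/2,2]$;
- its average covariance is $I+z\Delta$;
- it satisfies (1) with $c_1=\min(c_0/2,1/20)$ in place of $c_0$.

The original pair is admissible with $z=1$.

**Hermite expansion.** Let $\lambda^{(n)}$ be the mean, under a law $\lambda$, of the normalized Hermite tensor of order $n$. Mehler's formula gives
$$\iint k_R\,d\lambda\,d\lambda'=\sum_{n\ge0}\langle\lambda^{(n)},\mathcal R^{\otimes n}\lambda'^{(n)}\rangle.\tag{5}$$
It applies to all the laws used here. Indeed, if $T_\rho$ is the Ornstein–Uhlenbeck operator with correlation $\rho<1$, then $\|T_\rho\nu_i\|_2^2=\psi_{ii}(\rho^2I)$ is finite by Lemma 2.

If $\lambda\le2\nu_i$, the same lemma bounds $\sum_n2^{-n}|\lambda^{(n)}|^2$ by an absolute constant. For centered laws of this kind and $\|R\|\le1/4$, the sum (5) is therefore $1$ plus its quadratic term plus $O(\|R\|^3)$, uniformly in $q$. If the covariances are $I+\Delta_1$ and $I+\Delta_2$, the quadratic term is $\frac12\operatorname{tr}(\Delta_1\mathcal R\Delta_2\mathcal R^\top)$.

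**Lemma 3 (Second Moment).** *Take two admissible pairs with parameters $z,z'$, and let $\rho,\rho'\in[1/2,\sqrt{1-\eta^2}]$. Let $Z$ be the density relative to $\gamma$ of $\rho W^*+\sqrt{1-\rho^2}\,G$ for the first pair, and define $Z'$ likewise. Then, uniformly in $q$,*
$$\langle Z,Z'\rangle_{L^2(\gamma)}=\mathbb E\exp\big(zz'\rho^2\rho'^2Q(\Gamma)\big)+o(1),$$
*where $\Gamma$ is a standard Gaussian $2\times2$ matrix. Moreover, pairs of frames with $\|U^\top U'\|>\delta$ contribute at most $d^Ce^{-c_1d\delta^2/16}$ to the inner product.*

*Proof.* Given the frame and the types $i_\ell$, the first density is a product over units of the smoothed laws evaluated at $W^\ell U$. Hence
$$\langle Z,Z'\rangle=\mathbb E\,H(\rho\rho'U^\top U'),\qquad H(R)=\mathbb E\prod_{\ell\le m}\psi_{i_\ell i'_\ell}(R).$$
Here $\psi$ is formed from the two given pairs of laws, and the frames and type assignments are independent and uniform. The number $k$ of units with types $(0,1)$ equals the number with types $(1,0)$, and is hypergeometric.

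The matrix $R=U^\top U'$ is a $2\times2$ corner of a Haar orthogonal matrix. By [17], its density on $\{\|R\|<1\}$ is
$$C_d\det(I-RR^\top)^{(d-5)/2},\qquad C_d\sim(d/2\pi)^2.\tag{6}$$

**Large overlaps.** First suppose that the two pairs coincide and that $R$ is positive semidefinite. Then
$$H(R)=\binom m{n_0}^{-1}\sum_k\binom{n_0}k\binom{n_1}k\psi_{00}^{n_0-k}\psi_{11}^{n_1-k}\psi_{01}^{2k}\le(m+1)\sqrt{\psi_{11}}\;\Psi^m.$$
We used $\binom{n_0}k\binom{n_1}k\le\binom m{2k}$ and $\binom m{n_0}\ge2^m/(m+1)$, together with $\psi_{00},\psi_{11}\ge1$, which follows from (5). Lemma 2 and (2) give $\psi_{11}\le8D^2$. Since $d\le m\le2d-1$, admissibility yields
$$H(R)\le6d\,e^{-c_1d\|R\|^2}\det(I-RR^\top)^{-d/2}.\tag{7}$$

In general, $H$ is itself of the form (5), for laws on $\mathbb R^{mq\times2}$. Let $H_1,H_2$ be the functions obtained by pairing each model with itself. The singular value decomposition of $R$ and Cauchy–Schwarz give
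$$H(R)^2\le H_1\big((RR^\top)^{1/2}\big)\,H_2\big((R^\top R)^{1/2}\big).$$
So (7) holds for all $R$ and any two admissible pairs.

The determinant $\det(I-\rho^2\rho'^2RR^\top)$ is at least $\det(I-RR^\top)$, and also at least $\eta^4$. Thus $H(\rho\rho'R)$ times the density (6) is $O(d^3\eta^{-10}e^{-c_1d\|R\|^2/16})$. This proves the last assertion of the lemma, and shows that overlaps above $d^{-2/5}$ contribute $o(1)$.

**Small overlaps.** For $\|R\|\le d^{-2/5}$, the quadratic expansion of (5) gives
$$\log\prod_\ell\psi_{i_\ell i'_\ell}(R)=d\,zz'Q(R)+O\big(d^{-1/5}+d^{-4/5}|k-\mathbb Ek|\big).$$
Hoeffding's bound $\mathbb Ee^{x(k-\mathbb Ek)}\le e^{x^2d/8}$ [18] implies $H(R)=(1+o(1))e^{dzz'Q(R)}$. On the same range, (6) equals $(1+o(1))(d/2\pi)^2e^{-d\|R\|_F^2/2}$. Substitute $\Gamma=\sqrt d\,R$. By (4), extending the Gaussian integral to all $\Gamma$ adds $o(1)$. ∎

**Lemma 4 (Reweighting).** *For each fixed $q\ge2$ there is an admissible pair with $z<1$.*

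*Proof.* We first find bounded functions $f_0,f_1$ such that
$$\int f_i\,d\nu_i=0,\qquad\int Xf_i\,d\nu_i=0,\qquad\frac12\sum_{i}\int XX^\top f_i\,d\nu_i=-\Delta,$$
where $X$ is read as a vector in $\mathbb R^{2q}$.

These moments define a linear map from pairs $(f_0,f_1)$ to a finite-dimensional space. A functional annihilating its range consists of a quadratic form $P$ and affine functions $l_0,l_1$ such that $P+l_i$ vanishes on the support of $\nu_i$. The supports are cones, so $P$ vanishes on both. They contain relatively open pieces of the three hyperplanes $a_1=0$, $a_2=0$ and $g_1=g_2$, which forces $P=0$. Every such functional therefore annihilates the prescribed moments, so $f_0,f_1$ exist.

Set $\tilde\nu_i=(1+\varepsilon f_i)\nu_i$. For small $\varepsilon>0$, this pair is centered and meets the first two conditions of admissibility with $z=1-\varepsilon$. By (4) and (5), near $R=0$,
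$$\tilde\Psi(R)\le1+\tfrac16\|R\|_F^2+O(\|R\|^3),\qquad D(R)\ge1+\tfrac14\|R\|_F^2.$$
So the third condition holds for $\|R\|\le\delta_0$, with $\delta_0$ absolute. For $\|R\|\ge\delta_0$ it follows, once $\varepsilon$ is small, from Theorem 2 and the bound $\tilde\Psi\le(1+\varepsilon\max_i\|f_i\|_\infty)^2\Psi$. ∎

*Proof of Theorem 3.* Let $\rho=\sqrt{1-\eta^2}$, and let $Z$ be the planted density for the original pair. Lemma 3 and (4) give
$$\|Z\|_2^2\le\Big(1-\frac4{3q}\Big)^{-2}+o(1)\le9+o(1).$$
If $q\to\infty$, then $\|Z-1\|_2\to0$, and part 1 holds with $\tilde\nu_i=\nu_i$ and $\tilde Z=Z$.

If $q$ is fixed, take the pair of Lemma 4, with planted density $\tilde Z$. The function $T_{\sqrt z}Z$ is the density for the original pair with $\rho$ replaced by $\sqrt z\rho$. By Lemma 3, each of
$$\|\tilde Z\|_2^2,\qquad\langle\tilde Z,T_{\sqrt z}Z\rangle,\qquad\|T_{\sqrt z}Z\|_2^2$$
equals $\mathbb E\exp(z^2\rho^4Q(\Gamma))+o(1)$. Hence $\|\tilde Z-T_{\sqrt z}Z\|_2\to0$.

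By the Paley–Zygmund inequality, $\mathcal A=\{Z\ge1/2\}$ has $\gamma(\mathcal A)\ge1/40$ for large $d$. Reverse hypercontractivity [12, 13] states that $\langle f,T_\alpha g\rangle\ge\|f\|_{1-\alpha}\|g\|_{1-\alpha}$ for $f,g\ge0$ and $0<\alpha<1$. Consequently, for every event $\mathcal B$,
$$\int_{\mathcal B}\tilde Z\,d\gamma\ge\tfrac12\big(\gamma(\mathcal B)/40\big)^{1/(1-\sqrt z)}-o(1).$$
This proves part 1.

For part 2, let $p(W)\in[0,1]$ be the conditional probability that $\|U^\top U'\|>\delta$. Cauchy–Schwarz gives $\int p\tilde Z\,d\gamma\le(\int p\tilde Z^2d\gamma)^{1/2}$. By Bayes' formula, the last integral is exactly the contribution bounded in Lemma 3. ∎

## Appendix C: Proof of Theorem 1

It remains to turn approximate folds into exact collisions. Write $\|W\|_{\rm row}$ for the largest Euclidean norm of a row.

In a configuration, label the tied rows of each kinked unit so that $a_I>0>a_J$. Let $\mathbf A$ have as rows the winners of the flat units. Let $\mathbf B$ and $\mathbf C$ have as rows the vectors $w_I-w_J$ and $w_I+w_J$ of the kinked units. Thus $\mathbf Au=0$ and $\mathbf Bv=0$. Let the columns of $V$ be an orthonormal basis of $\{u,v\}^\perp$.

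Call the configuration *regular* if the following conditions hold.

- **(R1)** $\|W^*\|_{\rm row}\le d$.
- **(R2)** In each unit, every losing value is at least $d^{-3}$ below the maximum. In each kinked unit, $|a_I|,|a_J|\ge d^{-3}$.
- **(R3)** The square matrix $[\mathbf Av\ \ \mathbf AV]$ has an inverse of norm at most $d^3$. So does $[\mathbf Cu\ \ \mathbf Bu\ \ \mathbf BV]$ if $n_1=d$. So do both $[\mathbf Bu\ \ \mathbf BV]$ and $[\mathbf Cu\ \ \mathbf BV]$ if $n_1=d-1$.

**Lemma 5.** *If $q\le e^d$, a configuration from the model of Theorem 3 is regular with high probability.*

*Proof.* Reweighting changes probabilities within one unit by a factor of at most two. So for (R1) and (R2) it suffices to use union bounds for the original laws.

Integration by parts shows that $q(q-1)\int\varphi^2N^{q-2}$ is the expected maximum of $q$ standard Gaussians, which is at least $1/\sqrt\pi$. Hence each coordinate under $\mu$ has density $O(q^2\varphi)$. Gaussian tails now show that (R1) fails with probability $mq^3e^{-\Omega(d^2)}=o(1)$.

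Given the losing values, with maximum $M_2$, the winning level has density proportional to $\varphi$ or $\varphi^2$ on $(M_2,\infty)$. This density is $O(1+|M_2|)$. The tied slopes have bounded densities. Thus each unit violates (R2) with probability $O(d^{-2})$.

Each matrix in (R3) has the form $[Y\ \ G]$. Here $G$ is standard Gaussian up to a factor $\sqrt2$, and is independent of $Y$. The block $Y$ has one or two columns and independent, identically distributed rows. Up to reweighting, each row is either a maximum of $q$ Gaussians or a fixed full-rank linear image of a Gaussian pair restricted to a quadrant. In both cases the least singular value of $Y$ is at least $1$ with high probability.

After a rotation depending only on $Y$, the matrix becomes $\begin{pmatrix}Y'&G_1\\0&G_2\end{pmatrix}$, with $G_1,G_2$ Gaussian. Both $\|G_1\|$ and, by [19], $\|G_2^{-1}\|$ are $O(\sqrt d)$ in probability. Block inversion gives (R3). ∎

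**Lemma 6 (From a Fold to a Collision).** *For large $d$, every regular configuration has a matrix $\Lambda\in\mathbb R^{mq\times2}$, with $\|\Lambda\|_F=1$, for which the following holds. Suppose that $\|W-W^*\|_{\rm row}\le d^{-98}$ and $\|G\|_{\rm row}\le d$. Let $\hat\Phi$ be the feature map with weights $\hat W=W+d^{-50}G$.*

1. *If $n_1=d-1$, then $\hat\Phi$ fails to be locally injective at a point within $d^{-5}$ of $v$.*
2. *If $\langle\Lambda,GU\rangle\ge1$, then $\hat\Phi$ has a collision with midpoint within $d^{-5}$ of $v$. When $n_1=d-1$, the two colliding points have equal norms.*

*Proof.* Put $\varepsilon=2d^{-49}$, so that $\|\hat W-W^*\|_{\rm row}\le\varepsilon$. Form $\hat{\mathbf A}=\mathbf A+\delta\mathbf A$ from the same rows of $\hat W$, and likewise $\hat{\mathbf B}$ and $\hat{\mathbf C}$. The three original matrices have norm at most $d^2$, and their increments have norm at most $d\varepsilon$.

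By (R3), there is a vector $\hat u=u+\delta u$ with $\delta u\perp u$ and $\hat{\mathbf A}\hat u=0$. It satisfies
$$|\delta u|=O(d^4\varepsilon),\qquad\delta u=-(\mathbf A|_{u^\perp})^{-1}\delta\mathbf A\,u+O(d^8\varepsilon^2).\tag{8}$$

We claim that $y\pm t\hat u$ is a collision whenever
$$\hat{\mathbf B}y+t\hat{\mathbf C}\hat u=0,\qquad t>0,\qquad|y-v|+t\le d^{-5}.\tag{9}$$
By (R1) and (R2), the losing rows still lose at both points, and the tied slopes keep their signs. A flat unit takes equal values at the two points because $\hat{\mathbf A}\hat u=0$. For a kinked unit, (9) says that
$$\langle\hat w_I,y+t\hat u\rangle=\langle\hat w_J,y-t\hat u\rangle.$$
Since $t>0$, each of these two rows takes a smaller value at the other point. Both maxima therefore equal the displayed number, which proves the claim.

Write $y=v+p$ with $p\perp v$. If $n_1=d-1$, then $\hat{\mathbf B}|_{v^\perp}$ is invertible, and (9) has a solution for every small $t>0$. As $t\to0$, both colliding points converge to one point within $O(d^4\varepsilon)$ of $v$. This proves part 1.

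For part 2, treat $(p,t)$ as the unknown. When $n_1=d-1$, add the equation $\langle\hat u,y\rangle=0$, which makes the two norms equal. The system is then square:
$$\hat{\mathbf B}p+t\hat{\mathbf C}\hat u=-\delta\mathbf B\,v,\qquad\text{together with}\quad\langle\hat u,p\rangle=-\langle\delta u,v\rangle\quad\text{if }n_1=d-1.$$
Let $\mathbf L$ be its matrix with the hats removed. By (R3), $\|\mathbf L^{-1}\|=O(d^5)$. The actual matrix differs from $\mathbf L$ by $O(d^6\varepsilon)$, and the right side is $O(d^4\varepsilon)$. Hence the solution is $O(d^9\varepsilon)$, and it equals $\mathbf L^{-1}$ applied to the right side, up to an error $O(d^{20}\varepsilon^2)$.

Substituting (8) and $\hat W-W^*=d^{-50}G+(W-W^*)$ gives
$$t=d^{-50}\langle\Lambda_0,GU\rangle+O(d^{-78}),$$
where $\Lambda_0$ depends only on the configuration.

Let $\lambda$ be the vector of coefficients of $-\delta\mathbf B\,v$ in the $t$-row of $\mathbf L^{-1}$. Since $\mathbf L^{-1}\mathbf L=I$, we have $\langle\lambda,\mathbf Cu\rangle=1$, and so $|\lambda|\ge d^{-2}$. The term coming from $\delta u$ involves different entries of $GU$, so $\|\Lambda_0\|_F\ge d^{-2}$.

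Take $\Lambda=\Lambda_0/\|\Lambda_0\|_F$. If $\langle\Lambda,GU\rangle\ge1$, then $t\ge d^{-52}-O(d^{-78})>0$, and (9) holds. ∎

*Proof of Theorem 1.*

**At and above the thresholds.** Fix indices $i_\ell,j_\ell\le q$ for each unit. Let $E_k\subset\mathbb R^{2d}$ be the solution space of
$$\langle w^\ell_{i_\ell},x\rangle=\langle w^\ell_{j_\ell},z\rangle,\qquad\ell\le k.$$
If $E_k$ contains a pair with $x\ne z$, the next equation almost surely fails at that pair. So almost surely, either $E_k$ lies in the diagonal or $\dim E_k=2d-k$.

There are finitely many choices of indices. For $m=2d$ there are therefore no collisions. For $m=2d-1$, the collisions lie on finitely many lines that meet the diagonal only at $0$. They cannot accumulate at a point $(v,v)$ with $v\ne0$, which gives local injectivity.

For the sphere, consider the semialgebraic set of triples $(W,x,z)$ in which $x,z\in\mathbb S^{d-1}$ collide. Its fiber over each pair $(x,z)$ has codimension at least $m$. If $m>2d-2$, its projection to the weights has positive codimension, and so is a null set.

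**Below the thresholds.** Deleting units preserves collisions. We may therefore take $m=2d-1$ in part 1, and $m=2d-2$ in parts 2 and 3. By passing to subsequences, we may assume that $q$ is constant or tends to infinity.

In the planted model of Theorem 3, draw $K=\lceil e^{c_2d/20}\rceil$ configurations independently given $W$. Each has the planted joint law with $W$. By Lemma 5 and Gaussian tails, each is regular and satisfies $\|W-W^*\|_{\rm row}\le d^{-98}$ with probability $1-o(1)$. By Markov's inequality, at least half of them do so with high probability.

Apply Theorem 3(2) with $\delta=1/2$ and a union bound, and then with $\delta=d^{-2/5}$ and Markov's inequality. With high probability, $W$ has the following property.

> **(P)** There are $K'\ge K/2$ regular configurations within row distance $d^{-98}$ of $W$. Their frames satisfy $\|U_k^\top U_{k'}\|\le1/2$ for $k\ne k'$, and $\sum_{k,k'}\|U_k^\top U_{k'}\|\le d^{-1/5}K'^2$.

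Property (P) concerns $W$ alone, and it is measurable because it is semialgebraic. By Theorem 3(1), it holds with high probability for $W\sim\gamma$.

Fix such a $W$ and draw an independent $G\sim\gamma$. The variables $\chi_k=\langle\Lambda_k,GU_k\rangle$ of Lemma 6 are jointly Gaussian, each is standard, and
$$|\mathbb E\chi_k\chi_{k'}|\le\|U_k^\top U_{k'}\|.$$
The covariance of the events $\{\chi_k\ge1\}$ and $\{\chi_{k'}\ge1\}$ obeys the same bound, by the derivative formula of [15]. Hence the number of $k$ with $\chi_k\ge1$ has mean at least $0.15K'$ and variance $o(K'^2)$. With high probability this number exceeds $K'/10$, and also $\|G\|_{\rm row}\le d$.

Lemma 6 now gives at least $K/20$ collisions for the weights $\hat W=W+d^{-50}G$. When $m=2d-2$, homogeneity lets us rescale them onto the sphere, and the lemma gives as many points at which local injectivity fails. All these families are separated, since $|\langle v_k,v_{k'}\rangle|\le1/2$.

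Finally, $\hat W/\sqrt{1+d^{-100}}$ has law $\gamma$, and multiplying the weights by a positive constant does not change the collisions. The theorem follows with $c=c_2/40$. ∎
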